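\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{remarks}[prop]{Remarks}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Limit theorems for the weighted variations process of fractional Brownian sheets with arbitrary Hurst indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the limit of the weighted quadratic variations process of a fractional Brownian sheet with $d\ge2$ parameters, for all Hurst indices, critical ones included. The limit is a mixed Gaussian integral, a drift, the sum of the two, or an integral against a Rosenblatt sheet. The finite-dimensional laws converge whenever the weight is locally square integrable and bounded near the origin, and the second condition cannot be dropped in general. The convergence is functional if the weight also has some positive regularity in $L^2$. Variations of higher Hermite rank are treated as well, for weights that are smooth near the origin.
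\end{abstract}

\section{Introduction}

The weighted variations of a process $U$ sampled at the times $i/n$ are the sums
\[
\sum_{i=0}^{n-1} f(U_{i/n})\,G\big(n^{\alpha}(U_{(i+1)/n}-U_{i/n})\big),
\]
where $n^\alpha$ normalizes the increments. They describe the errors of volatility estimators and of numerical schemes. When $U$ is a fractional process the weight is correlated with the increments, and this can change both the rate and the limit.

This paper concerns the multiparameter case. Let $W$ be a fractional Brownian sheet with indices $(\alpha,\beta)$, and let $\Delta_{i,j}W$ be its rectangular increments on the grid of mesh $1/n$. R\'eveillac \cite{R1} assumed that $\alpha,\beta<\frac12<\alpha+\beta$ and that $f$ is a $\mathcal C^4$ function satisfying moment conditions. He proved that, stably in finite-dimensional law,
\begin{equation}\label{eq:rev}
\frac1n\sum_{i=1}^{[ns]}\sum_{j=1}^{[nt]} f\big(W_{(\frac{i-1}n,\frac{j-1}n)}\big)\big(n^{2(\alpha+\beta)}|\Delta_{i,j}W|^2-1\big)\longrightarrow \sigma_{\alpha,\beta}\int_0^s\!\!\int_0^t f(W)\,dB,
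\end{equation}
where $B$ is an independent Brownian sheet. We improve this result in three directions.

\emph{Hurst indices.} Theorem \ref{th:main} gives the normalization and the limit of these sums for every $(\alpha,\beta)\in(0,1)^2$. For $\alpha\le\beta$ the nature of the limit is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & mixed Gaussian & drift & sum of both & Rosenblatt\\ \hline
$\beta\le\frac12$ & $\alpha+\beta>\frac12$ & $\alpha+\beta<\frac12$ & $\alpha+\beta=\frac12$ & --\\
$\frac12<\beta<\frac34$ & $\beta-\alpha<\frac12$ & $\beta-\alpha>\frac12$ & $\beta-\alpha=\frac12$ & --\\
$\beta=\frac34$ & $\alpha\ge\frac14$ & $\alpha<\frac14$ & -- & --\\
$\beta>\frac34$ & $\frac14<\alpha\le\frac34$ & $\alpha<\frac14$ & $\alpha=\frac14$ & $\alpha>\frac34$
\end{tabular}
\end{center}
In particular, (\ref{eq:rev}) holds for all smooth $f$ if and only if
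\begin{equation}\label{eq:region}
\alpha+\beta>\tfrac12,\qquad |\alpha-\beta|<\tfrac12,\qquad \max(\alpha,\beta)<\tfrac34 .
\end{equation}
If $f\in\mathcal C^2$ and an explicit discrete drift is subtracted, a mixed Gaussian limit holds whenever $\min(\alpha,\beta)\le\frac34$ (Theorem \ref{th:second}).

\emph{Weights.} The limits in the table require no derivative of $f$ and no growth condition. It is enough that $f$ be locally square integrable and bounded near $0$. A condition at $0$ arises because $W$ vanishes on the axes. In the range of \cite{R1}, with $\alpha\le\beta$, it can be removed if and only if $\beta\le4\alpha$ (Proposition \ref{prop:origin}).

\emph{Mode of convergence.} The convergence is functional if $f$ has in addition some positive regularity in $L^2$. This allows H\"older functions and functions of bounded variation.

The two theorems are proved for any number $d\ge2$ of parameters and for square integrable $G$ of any Hermite rank $q\ge2$. In this generality, functional convergence requires a moment of $G$ of order $p>2$. For $q\ge3$, Theorem \ref{th:main} requires $f$ to be $\mathcal C^q$ near $0$. The smoothness needed in Theorem \ref{th:second} depends on $G$ and on the indices. Hermite rank one is not treated.

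For fractional Brownian motion and smooth weights, the corresponding picture is due to Nourdin \cite{N}, Nourdin, Nualart and Tudor \cite{NNT}, Nourdin and R\'eveillac \cite{NR}, and Nourdin and Nualart \cite{NN1}. The last paper contains a one-parameter version of Theorem \ref{th:second} for indices in $(\frac1{4q},\frac12)$. Liu and Tindel \cite{LT} treat general $G$ and controlled weights. With several parameters, the Brownian sheet is studied in \cite{R2} and ambit fields in \cite{P}. Unweighted variations of fractional sheets are studied by R\'eveillac, Stauch and Tudor \cite{RST} and by Pakkanen and R\'eveillac \cite{PR}. The weighted problem is deferred in \cite[Remark 2.9]{PR} to a separate paper, which to our knowledge has not appeared, and it is listed as open in \cite[Section 1.2]{T}.

We take the unweighted theorems of \cite{PR} as an input. For smooth weights we combine the expansion in Skorohod integrals of \cite{NN1}, the use of Meyer's inequalities in \cite{NN2}, and the familiar freezing of the weight on a coarse grid (see \cite{CNW}). The main new estimate, Lemma \ref{lem:rough}, bounds the variations without any derivative of $f$. Its proof uses a variant of Gebelein's inequality \cite{G} and Plancherel's theorem after an independent shift. The latter device appears in Altmeyer's work on occupation times \cite{A}; here the shift is extracted from the sheet itself.

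Section 2 fixes the notation and states the results we quote. Section 3 contains the main results and their proofs. The estimates on which they rest are proved in Section 4.

\section{Preliminaries and notations}

\subsection{The fractional Brownian sheet and its variations}

For $\alpha\in(0,1)$ put $\alpha^*=\min(\alpha,1-\alpha)$ and
\[
K^\alpha(s,t)=\tfrac12\big(s^{2\alpha}+t^{2\alpha}-|s-t|^{2\alpha}\big),\qquad
\rho_\alpha(u)=\tfrac12\big(|u+1|^{2\alpha}+|u-1|^{2\alpha}-2|u|^{2\alpha}\big).
\]

\begin{definition}
A fractional Brownian sheet with indices $h=(h_1,\dots,h_d)\in(0,1)^d$ is a continuous centered Gaussian field $(W_t)_{t\in[0,1]^d}$ with $\E[W_sW_t]=\prod_\nu K^{h_\nu}(s_\nu,t_\nu)$.
\end{definition}

Throughout, $d\ge2$, $h_{\min}=\min_\nu h_\nu$, and the $\sigma$-field $\mathcal F$ is generated by $W$. Let
\[
\Lambda=\{0,\dots,n-1\}^d,\qquad \Lambda_t=\{k\in\Lambda: k_\nu+1\le nt_\nu \text{ for all }\nu\}.
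\]
For $R\subset\Lambda$ put $|R|=n^{-d}\#R$. A \emph{box} is a product of integer intervals. Let $\xi_k$ be $n^{h_1+\dots+h_d}$ times the rectangular increment of $W$ over $\prod_\nu(\frac{k_\nu}n,\frac{k_\nu+1}n]$. Then
\[
\E[\xi_k\xi_l]=\rho(k-l):=\prod_\nu\rho_{h_\nu}(k_\nu-l_\nu),\qquad
a_k(t):=\E[\xi_kW_t]=\prod_\nu a_n^{h_\nu}(k_\nu,nt_\nu),
\]
where
\begin{equation}\label{eq:a}
a^\alpha_m(i,x)=\tfrac12m^{-\alpha}\big((i+1)^{2\alpha}-i^{2\alpha}+|x-i|^{2\alpha}-|x-i-1|^{2\alpha}\big).
\end{equation}
We write $a_k=a_k(k/n)$. Note that $a_k=0$ if some $h_\nu$ equals $\frac12$.

Let $\gamma$ be the standard Gaussian measure and $H_j$ the monic Hermite polynomials. Fix $q\ge2$ and $G=\sum_{j\ge q}\kappa_jH_j\in L^2(\gamma)$. We say that $G$ has rank at least $q$, and rank $q$ if $\kappa_q\neq0$. We write $\|G\|_p$ for its norm in $L^p(\gamma)$. The weighted variations are
\[
V^n(f,G;R)=\sum_{k\in R}f(W_{k/n})G(\xi_k),\qquad V^n_t(f,G)=V^n(f,G;\Lambda_t).
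\]

Put $h_c=1-\frac1{2q}$. Let $\ell_\alpha(n)$ equal $1$, $1+\log n$ or $n^{1-2q(1-\alpha)}$ according as $\alpha<h_c$, $\alpha=h_c$ or $\alpha>h_c$. Define
\[
A_n=\prod_\nu n^{-h_\nu^*},\qquad
c_n=\prod_\nu\big(n\,\ell_{h_\nu}(n)\big)^{1/2},\qquad
b_n=\begin{cases}0&\text{if some }h_\nu=\frac12,\\ n^dA_n^q&\text{otherwise,}\end{cases}
\]
and $s_n=\max(b_n,c_n)$. Here $c_n$ will be the size of the fluctuations and $b_n$ that of the drift. If $h_{\min}>h_c$, then $b_n=c_n$.

Let $\tilde\alpha=\max(\frac12,1-q(1-\alpha))$. Let $B$ be a fractional Brownian sheet with indices $(\tilde h_1,\dots,\tilde h_d)$, independent of $W$, on a product extension of the probability space. It is a standard Brownian sheet when all $h_\nu\le h_c$. Set
\[
\sigma_G^2=\sum_{j\ge q}j!\,\kappa_j^2\prod_\nu\lambda_j(h_\nu),\qquad
\lambda_j(\alpha)=\begin{cases}
\sum_{u\in\mathbb Z}\rho_\alpha(u)^j,&\alpha<h_c,\\
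2\,(\alpha(2\alpha-1))^q\,\mathbf 1_{j=q},&\alpha=h_c,\\
\frac{(\alpha(2\alpha-1))^q}{\tilde\alpha(2\tilde\alpha-1)}\,\mathbf 1_{j=q},&\alpha>h_c.
\end{cases}
\]
The $\lambda_j$ are bounded in $j$, so $\sigma_G$ is continuous in $G\in L^2(\gamma)$. We use the following special cases of \cite[Theorems 2.4 and 2.7]{PR}, in the Skorohod space $D=D([0,1]^d)$.

\begin{theorem}[Pakkanen and R\'eveillac]\label{th:PR}
If $h_{\min}\le h_c$ and $G$ is a polynomial of rank $q$, then $(W,c_n^{-1}V^n(1,G))$ converges in law to $(W,\sigma_GB)$ in $D^2$. If $h_{\min}>h_c$, then $c_n^{-1}V^n(1,H_q)$ converges in probability in $D$ to a continuous field $Z$. This field is a positive multiple of a Hermite sheet of order $q$ (a Rosenblatt sheet if $q=2$).
\end{theorem}

Stable convergence $U_n\to U$ means that $\E[\Phi(U_n)F]\to\E[\Phi(U)F]$ for all bounded continuous $\Phi$ and bounded $\mathcal F$-measurable $F$. It is equivalent to convergence in law of $(W,U_n)$ to $(W,U)$. If $U$ is $\mathcal F$-measurable, it is equivalent to convergence in probability.

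Write $\|U\|_0=\E[1\wedge|U|]$. We shall use the following \emph{approximation principle} \cite[Theorem 3.2]{B}. Suppose that $U_n^i\to U^i$ stably for each $i$, that $U^i\to U$ in probability, and that $\lim_i\limsup_n\|U_n-U_n^i\|_0=0$. Then $U_n\to U$ stably.

\subsection{Malliavin calculus for the sheet}

Let $\mathcal H$ be the Hilbert space generated by the $\mathbf 1_{[0,t]}$ with $\langle\mathbf 1_{[0,s]},\mathbf 1_{[0,t]}\rangle=\E[W_sW_t]$. Then $W$ extends to an isonormal process on $\mathcal H$, and $\xi_k=W(e_k)$ for a unit vector $e_k$. We denote by $D^r$, $\delta^r$ and $\|\cdot\|_{r,p}$ the iterated derivative, its adjoint, and the norm of $\mathbb D^{r,p}$; $\delta^0$ is the identity. We need three facts, for $2\le p<\infty$.

First, by Meyer's inequalities \cite[Proposition 1.5.7]{Nu},
\begin{equation}\label{eq:meyer}
\|\delta^r(u)\|_p\le C\sum_{i=0}^r\|D^iu\|_{L^p(\Omega;\mathcal H^{\otimes(r+i)})}.
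\end{equation}
Second, if $G\in L^p(\gamma)$ has rank at least $j$, put $T^jG=\sum_{i\ge j}\kappa_iH_{i-j}$. By \cite[Section 2.2]{NN2},
\begin{equation}\label{eq:shift}
G(\xi_k)=\delta^j\big(T^jG(\xi_k)\,e_k^{\otimes j}\big),\qquad \|T^jG(\xi_k)\|_{j,p}\le C\|G\|_p .
\end{equation}
Third, if $u\in\mathbb D^{j,2}(\mathcal H^{\otimes j})$ is symmetric and $F,DF,\dots,D^jF$ are bounded, then by \cite[Lemma 2.1]{NN1}
\begin{equation}\label{eq:prod}
F\,\delta^j(u)=\sum_{r=0}^j\binom jr\delta^{r}\big(\langle D^{j-r}F,u\rangle_{\mathcal H^{\otimes(j-r)}}\big).
\end{equation}

We put $\|f\|_{\mathcal C^j}=\max_{i\le j}\|f^{(i)}\|_\infty$. Constants $C$ and $c>0$ never depend on $n$ or on the summation set $R$. They do not depend on $f$ or $G$ when a norm of that function is displayed.

\section{Convergence of the weighted variations process}

We consider two hypotheses on a Borel function $f:\R\to\R$.

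\medskip\noindent
\textbf{Hypothesis (H).} $f\in L^2_{\rm loc}(\R)$. On some neighborhood of $0$, $f$ is bounded if $q=2$, and of class $\mathcal C^q$ if $q\ge3$.

\medskip\noindent
\textbf{Hypothesis (H$'$).} For every bounded interval $I$ there is $\zeta\in(0,1]$ such that $\int_I|f(x+y)-f(x)|^2dx=O(|y|^{2\zeta})$ as $y\to0$.

\medskip
We now define the limiting processes. The covariance of $B$ is a tensor product of bounded operators on $L^2[0,1]$, since each factor is the identity or has the kernel $\tilde h_\nu(2\tilde h_\nu-1)|s-t|^{2\tilde h_\nu-2}$. Hence $\|\int\phi\,dB\|_2\le C\|\phi\|_{L^2([0,1]^d)}$ for deterministic $\phi$. We can thus define, conditionally on $W$,
\[
X_t(f)=\int_{[0,t]}f(W_s)\,dB_s .
\]
The density of $W_s$ is at most $\prod_\nu s_\nu^{-h_\nu}$, which is integrable in $s$. Therefore
\begin{equation}\label{eq:X}
\|X_t(f)\|_2\le C\|f\|_{L^2(\R)} .
\end{equation}
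As $W$ has bounded paths, $X(f)$ is defined for all $f\in L^2_{\rm loc}$.

Let $\psi(s)=\prod_\nu\psi_{h_\nu}(s_\nu)$, where $\psi_\alpha(x)$ equals $-\frac12$, $0$ or $\alpha x^{2\alpha-1}$ according as $\alpha<\frac12$, $\alpha=\frac12$ or $\alpha>\frac12$. Let $\pi_N(s)=([Ns_\nu]/N)_\nu$. For smooth $f$ put
\[
Y_t(f)=\int_{[0,t]}f^{(q)}(W_s)\,\psi(s)^q\,ds,\qquad
J_t(f)=\lim_{N\to\infty}\int_{[0,t]}f(W_{\pi_N(s)})\,dZ_s .
\]
The second definition applies when $h_{\min}>h_c$, and the integral in it is a finite Riemann sum.

For general $f$, fix a smooth probability density $\varphi$ supported in $[-1,1]$ and put $f_i=f*2^i\varphi(2^i\cdot)$. Define $Y_t(f)=\lim_iY_t(f_i)$ and $J_t(f)=\lim_iJ_t(f_i)$. All these limits are in probability. Their existence, in the cases where they are used, is part of the theorem. If $f\in\mathcal C^q$, then $Y(f)$ is still given by the integral above.

\begin{theorem}\label{th:main}
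Let $d\ge2$ and $h\in(0,1)^d$. Let $G\in L^2(\gamma)$ have rank $q\ge2$, and let $f$ satisfy \emph{\textbf{(H)}}. Then $s_n^{-1}V^n(f,G)$ converges stably in finite-dimensional law to
\begin{itemize}
\item[(i)] $\sigma_GX(f)$, if $h_{\min}\le h_c$ and $b_n/c_n\to0$;
\item[(ii)] $\sigma_GX(f)+\kappa_qY(f)$, if $h_{\min}\le h_c$ and $b_n=c_n$ for all $n$;
\item[(iii)] $\kappa_qY(f)$, if $b_n/c_n\to\infty$;
\item[(iv)] $\kappa_qJ(f)$, if $h_{\min}>h_c$.
\end{itemize}
In cases (iii) and (iv) the convergence holds in probability for each $t$.

Assume also that $f$ satisfies \emph{\textbf{(H$'$)}} and that $G\in L^p(\gamma)$ for some $p>2$. Then the limit has a continuous version and the stable convergence holds in $D([0,1]^d)$. In cases (iii) and (iv) it holds uniformly in $t$, in probability.
\end{theorem}

For smooth weights we can also identify the fluctuations around the drift. Put
\[
M_j^n(f;R)=\sum_{k\in R}a_k^j\,f^{(j)}(W_{k/n}).
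\]

\begin{theorem}\label{th:second}
Let $h_{\min}\le h_c$ and let $G\in L^2(\gamma)$ have rank $q\ge2$. Let $Q\ge q$ be an integer such that either $G$ is a polynomial of degree at most $Q$, or $Q\sum_\nu h_\nu^*>d/2$. Then, for every $f\in\mathcal C^Q(\R)$,
\[
c_n^{-1}\Big(V^n_t(f,G)-\sum_{j=q}^Q\kappa_jM^n_j(f;\Lambda_t)\Big)\longrightarrow\sigma_GX_t(f)
\]
stably in finite-dimensional law. If $G\in L^p(\gamma)$ for some $p>2$, the stable convergence holds in $D([0,1]^d)$.
\end{theorem}

\begin{prop}\label{prop:origin}
Let $d=2$, $G=H_2$ and $h=(\alpha,\beta)$ with $\alpha\le\beta<\frac12<\alpha+\beta$. If $\beta\le4\alpha$, then (\ref{eq:rev}) holds for every Borel $f\in L^2_{\rm loc}(\R)$. If $\beta>4\alpha$, there is $f\in L^2(\R)$ for which $n^{-1}V^n_{(1,1)}(f,H_2)$ is not tight.
\end{prop}

\begin{remarks}
1) The four cases of Theorem \ref{th:main} partition $(0,1)^d$. Indeed, if no $h_\nu$ equals $\frac12$, then
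\[
\frac{b_n}{c_n}=n^{\mathsf K}(1+\log n)^{-\mathsf m/2},\qquad \mathsf K=\sum_{\nu:\,h_\nu<h_c}\big(\tfrac12-qh_\nu^*\big),\qquad \mathsf m=\#\{\nu:h_\nu=h_c\}.
\]
For $d=q=2$ this gives the table of the introduction.

2) Let $d=2$ and $G=H_2$. If both indices are below $\frac34$, then $c_n=n$ and $\sigma_G$ is the constant $\sigma_{\alpha,\beta}$ of \cite{R1}. So (\ref{eq:rev}) holds under (\ref{eq:region}). Outside that region it fails for $f=1$ when $\max(\alpha,\beta)\ge\frac34$, and for $f(x)=x^2$ otherwise. On the line $\alpha+\beta=\frac12$, for example, the limit acquires the term $\frac1{16}\iint f''(W)$.

3) For $r>0$ the function $|x|^r-\int|y|^r\gamma(dy)$ has rank $2$ and moments of all orders. So the functional statement of Theorem \ref{th:main} covers all centered absolute power variations, with weights such as $|x|$ or $\mathbf 1_{\{x>0\}}$.
\end{remarks}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:second}]
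On the event $\{\sup|W|\le L\}$, all the quantities involved depend only on the restriction of $f$ to $[-L-1,L+1]$. The hypotheses are preserved under multiplication by a smooth cutoff. We may therefore assume that $f$ has compact support.

\medskip\noindent
\textbf{Step 1: $f$ smooth and $G$ a polynomial.} Fix $t$ and $j\ge q$, and put
\[
V_t^{n,N}(f,G)=\sum_{k\in\Lambda_t}f(W_{\pi_N(k/n)})G(\xi_k).
\]
Apply Lemma \ref{lem:dec} to $H_j$, for which $T^jH_j=1$, with $R=\Lambda_t$. Call the resulting terms $I_r$ when $t_k=k/n$, and $I_r'$ when $t_k=\pi_N(k/n)$. Then $I_0=M_j^n(f;\Lambda_t)$ and
\[
V^n_t(f,H_j)-V^{n,N}_t(f,H_j)=\sum_{r=0}^j\binom jr(I_r-I'_r).
\]
Below, $o_N(1)$ tends to $0$ as $N\to\infty$, uniformly in $n$ and $k$. The maps $s\mapsto f^{(i)}(W_s)$ are uniformly continuous from $[0,1]^d$ to every $\mathbb D^{r,2}$.

Suppose first that $h_{\min}\le h_c$. By (\ref{eq:div}) and Lemma \ref{lem:cov}(b), $\|I_j-I_j'\|_2\le c_n\,o_N(1)$. For $0<r<j$, (\ref{eq:Ir}) and Lemma \ref{lem:cov}(b) give $\|I_r\|_2+\|I_r'\|_2=o(c_n)$. For fixed $N$, Lemma \ref{lem:cov}(c) and $|a_k(s)|\le1$ give
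\[
|I_0'|\le CN^d\sup_s\sum_k|a_k(s)|^q=o(c_n).
\]
Summing over $j$, we obtain
\[
\lim_N\limsup_n c_n^{-1}\Big\|V_t^n(f,G)-\sum_j\kappa_jM^n_j(f;\Lambda_t)-V^{n,N}_t(f,G)\Big\|_2=0 .
\]
Now $V^{n,N}_t(f,G)$ is a sum over the $N^d$ points $z$ of the coarse grid. Each term is $f(W_z)$ times the increment of $V^n(1,G)$ over a rectangle converging to $[0,t]\cap\prod_\nu[z_\nu,z_\nu+\frac1N]$. By Theorem \ref{th:PR} and the continuity of $B$,
\[
c_n^{-1}V_t^{n,N}(f,G)\longrightarrow\sigma_G\int_{[0,t]}f(W_{\pi_N(s)})\,dB_s
\]
stably, jointly for finitely many $t$. The right-hand side tends to $\sigma_GX_t(f)$ in $L^2$ as $N\to\infty$. By the approximation principle,
\begin{equation}\label{eq:poly}
c_n^{-1}\Big(V_t^n(f,G)-\sum_j\kappa_jM^n_j(f;\Lambda_t)\Big)\longrightarrow\sigma_GX_t(f)
\end{equation}
stably in finite-dimensional law.

Suppose now that $h_{\min}>h_c$. By Lemma \ref{lem:cov}(a) and (d), the variables $F_{k,r}$ of Lemma \ref{lem:dec} satisfy
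\[
\|F_{k,r}(k/n)-F_{k,r}(\pi_N(k/n))\|_{r,2}\le A_n^{j-r}o_N(1).
\]
So (\ref{eq:div}) and Lemma \ref{lem:cov}(b) give $\|I_r-I_r'\|_2\le c_n\,o_N(1)$ for all $0\le r\le j$. Hence
\begin{equation}\label{eq:freeze}
\|V^n_t(f,G)-V^{n,N}_t(f,G)\|_2\le c_n\,o_N(1).
\end{equation}
For $j>q$ and $\alpha>h_c$ we have $\sum_{|u|<n}|\rho_\alpha(u)|^j=o(\ell_\alpha(n))$. Thus $\|V^n(1,H_j;R)\|_2=o(c_n)$ uniformly in $R$. By Theorem \ref{th:PR}, $c_n^{-1}V_t^{n,N}(f,G)$ converges in probability to $\kappa_q\int_{[0,t]}f(W_{\pi_N(s)})\,dZ_s$. By (\ref{eq:freeze}) these limits form a Cauchy sequence in probability. So $J_t(f)$ exists, and $c_n^{-1}V_t^n(f,G)\to\kappa_qJ_t(f)$ in probability.

\medskip\noindent
\textbf{Step 2: general $G$.} Let $p\ge2$ and let $G\in L^p(\gamma)$ have rank at least $q$. Apply Lemma \ref{lem:dec} with $j=q$ and $t_k=k/n$. The terms with $r\ge1$ are controlled by Lemma \ref{lem:cov}(b). The term $I_0$ vanishes if $b_n=0$, and otherwise $A_n^q\Sigma_{n,0}\le Cb_n$. Therefore
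\begin{equation}\label{eq:smooth}
\|V^n(f,G;R)\|_p\le C\|f\|_{\mathcal C^q}\|G\|_p\,s_n|R|^{1/2}.
\end{equation}

In the setting of Theorem \ref{th:second}, write $G=\sum_{j\le Q}\kappa_jH_j+G'$, so that $\|G'\|_p\le C\|G\|_p$. Apply Lemma \ref{lem:dec} with order $j$ to each $H_j$ and with order $Q$ to $G'$. Either $G'=0$, or $n^dA_n^Q=o(n^{d/2})=o(c_n)$, which controls the term $I_0$ of $G'$. Hence
\begin{equation}\label{eq:smooth2}
\Big\|V^n(f,G;R)-\sum_{j=q}^Q\kappa_jM_j^n(f;R)\Big\|_p\le C\|f\|_{\mathcal C^Q}\|G\|_p\,c_n|R|^{1/2}.
\end{equation}
Approximate $f$ in $\mathcal C^Q$ by smooth functions, and $G$ in $L^2(\gamma)$ by partial sums of its Hermite expansion. Any terms with $j>Q$ in (\ref{eq:poly}) are $O(n^dA_n^Q)=o(c_n)$. So (\ref{eq:poly}), (\ref{eq:smooth2}) with $p=2$, (\ref{eq:X}) and the approximation principle prove the finite-dimensional part of Theorem \ref{th:second}.

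Next let $f$ be smooth. By (\ref{eq:a}), $n^{\alpha^*}a_n^\alpha(i,i)\to\psi_\alpha(x)$ when $i/n\to x>0$, and these numbers are bounded. If $b_n\ne0$, dominated convergence gives, almost surely,
\[
b_n^{-1}M^n_q(f;\Lambda_t)=n^{-d}\sum_{k\in\Lambda_t}(a_k/A_n)^qf^{(q)}(W_{k/n})\longrightarrow Y_t(f).
\]
In all cases $|M_j^n(f;\Lambda_t)|\le Cb_nA_n^{j-q}$. Thus Theorem \ref{th:second} with $Q$ large gives (i)--(iii) for smooth $f$. Case (iv) for smooth $f$ follows from Step 1 and (\ref{eq:smooth}) by truncating the expansion of $G$.

\medskip\noindent
\textbf{Step 3: weights satisfying (H).} We claim that
\begin{equation}\label{eq:star}
\lim_{i\to\infty}\limsup_{n\to\infty}\big\|s_n^{-1}V_t^n(f-f_i,G)\big\|_0=0 .
\end{equation}
Assume this for the moment, and let $\mathcal L_t(f_i)$ be the limit found in Step 2. By linearity,
\[
\|\mathcal L_t(f_i)-\mathcal L_t(f_{i'})\|_0=\lim_n\|s_n^{-1}V^n_t(f_i-f_{i'},G)\|_0,
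\]
so $\mathcal L_t(f_i)$ is Cauchy in probability. Also $X_t(f_i)\to X_t(f)$ by (\ref{eq:X}). Since $\kappa_q\ne0$, it follows that $Y_t(f)$ exists in cases (ii) and (iii), and that $J_t(f)$ exists in case (iv). The approximation principle then gives (i)--(iv).

To prove (\ref{eq:star}), we partition $\Lambda$ into $\partial\Lambda=\{k:\min_\nu k_\nu=0\}$ and the boxes
\begin{equation}\label{eq:boxes}
\Gamma_\eps=\{k\in\Lambda:\eps_\nu\le k_\nu/n<2\eps_\nu\text{ for all }\nu\},\qquad \eps\in\{2^{-1},2^{-2},\dots\}^d .
\end{equation}
Put $v_\eps=\prod_\nu\eps_\nu$ and $w_\eps=\prod_\nu\eps_\nu^{h_\nu}\ge v_\eps$. If $\Gamma_\eps$ is not empty, then $n\eps_\nu>\frac12$ for all $\nu$; hence $|\Gamma_\eps|\le3^dv_\eps$. For $R\subset\Gamma_\eps$, Lemma \ref{lem:rough} gives
\begin{equation}\label{eq:r1}
\|V^n(g,G;R)\|_2\le C_\eps\, s_n|R|^{1/2}\|g\|_{L^2}.
\end{equation}
If $q=2$, then either $b_n=0$ or $1-qh_\nu^*>0$ for all $\nu$. In that case the lemma also gives $\omega\in(0,\frac14]$ and $C$, both independent of $\eps$, such that
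\begin{equation}\label{eq:r2}
\|V^n(g,G;R)\|_2\le Cs_n\,(|R|/v_\eps)^{1/2}\,v_\eps^\omega\,\min\big(\|g\|_\infty,\,v_\eps^{-1/2}\|g\|_{L^2}\big).
\end{equation}

Using a smooth cutoff, write $f$ as the sum of a function supported in the neighborhood given by \textbf{(H)} and a function vanishing near $0$. By linearity it suffices to treat three situations.

(A) \emph{$f\in\mathcal C^q$.} Then $\|f-f_i\|_{\mathcal C^q}\to0$, and (\ref{eq:smooth}) applies.

(B) \emph{$f\in L^2$ vanishes on $[-2x_0,2x_0]$ for some $x_0>0$.} For large $i$, $f_i$ vanishes on $[-x_0,x_0]$. Let $\Omega_L$ be the event that $|W_s|<x_0$ whenever $\min_\nu s_\nu<2^{-L}$. Since $W$ is continuous and vanishes when $\min_\nu s_\nu=0$, we have $\mathbb P(\Omega_L)\to1$ as $L\to\infty$. On $\Omega_L$ only the $L^d$ boxes with $\min_\nu\eps_\nu\ge2^{-L}$ contribute. We conclude by (\ref{eq:r1}), since $\|f-f_i\|_{L^2}\to0$.

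(C) \emph{$q=2$ and $f$ is bounded.} On $\partial\Lambda$ the weight is the constant $(f-f_i)(0)$, and $|\partial\Lambda|\le d/n$. By (\ref{eq:smooth}) this part is $O(s_nn^{-1/2})$ in $L^2$. By (\ref{eq:r2}), the remaining part has $L^2$ norm at most
\[
Cs_n\sum_\eps v_\eps^\omega\min\big(1,v_\eps^{-1/2}\|f-f_i\|_{L^2}\big).
\]
The series tends to $0$ as $i\to\infty$ by dominated convergence. This proves (\ref{eq:star}).

\medskip\noindent
\textbf{Step 4: functional convergence.} Let $G\in L^p(\gamma)$ with $2<p<\infty$. It suffices to show that the normalized processes $S^n$ satisfy
\begin{equation}\label{eq:equi}
\lim_{\eta\to0}\limsup_n\Big\|\sup_{|s-t|_\infty\le\eta}|S^n_s-S^n_t|\Big\|_0=0 .
\end{equation}
Indeed, since $S_0^n=0$, this gives tightness in $D$ with continuous limit points. It also upgrades pointwise convergence in probability to uniform convergence in probability.

By Lemma \ref{lem:max}(b), (\ref{eq:smooth2}) implies (\ref{eq:equi}) for Theorem \ref{th:second}, whose proof is now complete. Likewise (\ref{eq:smooth}) implies (\ref{eq:equi}) for Theorem \ref{th:main} in situation (A), and in particular for each $f_i$. It remains to show, in situations (B) and (C) and under \textbf{(H$'$)}, that
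\begin{equation}\label{eq:star2}
\lim_{I\to\infty}\limsup_n\Big\|s_n^{-1}\sup_t|V^n_t(f-f_I,G)|\Big\|_0=0 .
\end{equation}

Put $g_i=f_{i+1}-f_i$. Then $\|g_i\|_{L^2}\le C2^{-i\zeta}$ by \textbf{(H$'$)}, and $\|g_i\|_{\mathcal C^q}\le C2^{i(q+1)}$. Moreover $f-f_I=\sum_{i\ge I}g_i$ almost everywhere. This identity therefore holds almost surely at $W_{k/n}$ for every $k\notin\partial\Lambda$.

In situation (C) we also have $\|g_i\|_\infty\le C$. Let $R\subset\Gamma_\eps$. From (\ref{eq:r2}) and $\min(1,x)\le x^\omega$, and from (\ref{eq:smooth}), we get respectively
\begin{align*}
\|V^n(g_i,G;R)\|_2&\le Cs_n(|R|/v_\eps)^{1/2}v_\eps^{\omega/2}\,2^{-i\zeta\omega},\\
\|V^n(g_i,G;R)\|_p&\le Cs_n(|R|/v_\eps)^{1/2}v_\eps^{\omega/2}\,2^{i(q+1)}.
\end{align*}
By H\"older's inequality, for a fixed $p'\in(2,p)$ close enough to $2$,
\[
\|V^n(g_i,G;R)\|_{p'}\le Cs_n(|R|/v_\eps)^{1/2}v_\eps^{\omega/2}\,2^{-i\zeta\omega/2}.
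\]
Since $|\Gamma_\eps|\le3^dv_\eps$, Lemma \ref{lem:max}(a) yields
\[
\Big\|\sup_t|V^n(g_i,G;\Lambda_t\cap\Gamma_\eps)|\Big\|_{p'}\le Cs_nv_\eps^{\omega/2}2^{-i\zeta\omega/2}.
\]
The sum of these bounds over $\eps$ and $i\ge I$ is at most $Cs_n2^{-I\zeta\omega/2}$. The set $\partial\Lambda$ is a disjoint union of $d$ boxes of volume at most $1/n$, on which the weight is constant. By (\ref{eq:smooth}) and Lemma \ref{lem:max}(a), its contribution to the supremum is $O(s_nn^{-1/2})$ in $L^p$. This proves (\ref{eq:star2}) in situation (C).

In situation (B), interpolate in the same way between (\ref{eq:r1}) and (\ref{eq:smooth}). This bounds the supremum on $\Gamma_\eps$ by $C_\eps s_n2^{-i\zeta/2}$ in some $L^{p'}$ with $p'>2$. Sum over $i\ge I$ and over the $L^d$ boxes that contribute on $\Omega_L$. Letting $I\to\infty$ and then $L\to\infty$ gives (\ref{eq:star2}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:origin}]
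Here $c_n=n$ and $b_n=n^{2-2\alpha-2\beta}=o(n)$. Put $\mathcal T_nf=n^{-1}V^n(f,H_2;\Lambda_t\setminus\partial\Lambda)$. The series $\sum_\eps w_\eps^{-1/2}v_\eps^{1/4}$ converges because $\alpha,\beta<\frac12$. Summing Lemma \ref{lem:rough} over the nonempty boxes therefore gives
\[
\|\mathcal T_nf\|_2\le C\|f\|_{L^2}\big(1+n^{-1}P_n(\alpha)P_n(\beta)\big),\qquad P_n(x)=n^{1-2x}\sum_{i\ge1:\,2^i<2n}2^{-i(1-5x/2)}.
\]
We have $P_n(x)\le Cn^{\max(1-2x,\,x/2)}$, with an extra factor $1+\log n$ when $x=\frac25$. So $P_n(\alpha)P_n(\beta)=o(n)$ unless $\alpha<\frac25<\beta$, and in all cases
\begin{equation}\label{eq:Tn}
\|\mathcal T_nf\|_2\le C\|f\|_{L^2}\big(1+n^{\beta/2-2\alpha}\big).
\end{equation}
If $\beta\le4\alpha$, this gives (\ref{eq:star}) for every compactly supported $f\in L^2$, the set $\partial\Lambda$ being treated as in (C). Then (\ref{eq:rev}) follows as in Step 3.

Let $\beta>4\alpha$ and $t=(1,1)$. Take $\phi_n(x)=n^{2\alpha}\exp(-n^{2\beta}x^2/2)$. Then $\|\phi_n\|_{L^2}=Cn^{2\alpha-\beta/2}\to0$, and $\mathcal T_n\phi_n$ is bounded in $L^2$ by (\ref{eq:Tn}). Gaussian integration by parts gives
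\[
\E[\phi_n(W_{k/n})H_2(\xi_k)]=a_k^2\,\E[\phi_n''(W_{k/n})]=-a_k^2\,n^{2\alpha+2\beta}\big(1+n^{2\beta}\E[W_{k/n}^2]\big)^{-3/2}\le0 .
\]
For $k=(i,1)$ with $1\le i<n$, (\ref{eq:a}) gives $a_k^2\ge cn^{-2\alpha-2\beta}$, and $n^{2\beta}\E[W_{k/n}^2]\le1$. Hence $\E[\mathcal T_n\phi_n]\le-c$ for $n\ge2$. By uniform integrability, $\mathcal T_n\phi_n$ does not tend to $0$ in probability.

The continuous linear maps $\mathcal T_n:L^2(\R)\to L^0(\Omega)$ are thus not equicontinuous. By the Banach--Steinhaus theorem \cite[Theorem 2.6]{Ru}, there is $f\in L^2(\R)$ such that $(\mathcal T_nf)_n$ is not bounded in probability. A Borel version of $f$ with $f(0)=0$ has the required property.
\end{proof}

\section{Useful lemmas}

For integers $r\ge0$ put $\Sigma_{n,r}=\big(n^d\sum_{|u|_\infty<n}|\rho(u)|^r\big)^{1/2}$, with $0^0=1$. Then
\[
\sum_{k,l\in R}|\rho(k-l)|^r\le|R|\,\Sigma_{n,r}^2\qquad\text{and}\qquad \Sigma_{n,0}\le Cn^d.
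\]

\begin{lemma}\label{lem:cov}
\begin{itemize}
\item[(a)] Let $m\ge\frac12$ be real, and let $i,x\in[0,2m]$ with $i$ an integer. Then $|a_m^\alpha(i,x)|\le Cm^{-\alpha^*}$. In particular $|a_k(t)|\le CA_n$. If $x\ne i$ is also an integer, then
\[
|a^\alpha_m(i,x)-a_m^\alpha(i,i)|\le Cm^{-\alpha^*}\big(|x-i|/m\big)^{\alpha-\alpha^*}.
\]
\item[(b)] For $j\ge q$ and $1\le r\le j$ we have $A_n^{j-r}\Sigma_{n,r}\le Cc_n$. If $h_{\min}\le h_c$ and $1\le r<j$, the left-hand side is $o(c_n)$. If $h_{\min}>h_c$, the bound also holds for $r=0$.
\item[(c)] If $h_{\min}\le h_c$, then $\sup_t\sum_{k\in\Lambda}|a_k(t)|^q=o(c_n)$.
\item[(d)] If $h_{\min}>\frac12$, the functions $t\mapsto a_k(t)/A_n$, for $n\ge1$ and $k\in\Lambda$, are uniformly equicontinuous on $[0,1]^d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\alpha-\alpha^*=(2\alpha-1)_+$, and $\big||y+1|^{2\alpha}-|y|^{2\alpha}\big|\le C(1+|y|)^{\alpha-\alpha^*}$ for real $y$. Apply this to (\ref{eq:a}) and to
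\[
a^\alpha_m(i,i+u)-a^\alpha_m(i,i)=\tfrac12m^{-\alpha}\big(1+|u|^{2\alpha}-|u-1|^{2\alpha}\big).
\]

(b) The ratio $(A_n^{j-r}\Sigma_{n,r}/c_n)^2$ is the product over $\alpha=h_1,\dots,h_d$ of
\[
\ell_\alpha(n)^{-1}\,n^{-2(j-r)\alpha^*}\sum_{|u|<n}|\rho_\alpha(u)|^r .
\]
If $\alpha\le\frac12$, then $\rho_\alpha$ is summable. For $r\ge1$ the factor is then bounded, and it tends to $0$ if $r<j$. If $\alpha>\frac12$, then $|\rho_\alpha(u)|\le C(1+|u|)^{-2\alpha^*}$. For all $0\le r\le j$ the factor is then at most
\[
C\,\ell_\alpha(n)^{-1}\sum_{u=1}^nu^{-2q\alpha^*}(u/n)^{2(j-r)\alpha^*}\le C .
\]
Let $r<j$. If $\frac12<\alpha<h_c$, the last sum tends to $0$ by dominated convergence. If $\alpha=h_c$, it is bounded while $\ell_\alpha(n)\to\infty$.

(c) The total variation of $K^\alpha(\cdot,x)$ on $[0,1]$ is at most $\frac32$ for $x\in[0,1]$. So $\sum_{i<n}|a_n^\alpha(i,nx)|\le\frac32n^\alpha$, and by (a)
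\[
\sum_{i<n}|a_n^\alpha(i,nx)|^q\le Cn^{\alpha-(q-1)\alpha^*}.
\]
The right-hand side is bounded if $\alpha\le\frac12$, and equals $Cn^{1-q\alpha^*}$ if $\alpha>\frac12$. It is therefore always $O((n\ell_\alpha(n))^{1/2})$, and it is $o((n\ell_\alpha(n))^{1/2})$ when $\alpha\le h_c$. Take the product over the coordinates.

(d) For $\alpha>\frac12$, the number $n^{\alpha^*}a^\alpha_n(i,nx)$ is the average of $\partial_sK^\alpha(s,x)$ over $s\in[\frac in,\frac{i+1}n]$. This derivative is continuous on $[0,1]^2$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $2\le p<\infty$ and $R\subset\Lambda$. For $F_k\in\mathbb D^{r,p}$,
\begin{equation}\label{eq:div}
\Big\|\delta^r\Big(\sum_{k\in R}F_ke_k^{\otimes r}\Big)\Big\|_p\le C|R|^{1/2}\,\Sigma_{n,r}\max_k\|F_k\|_{r,p}.
\end{equation}
Let $G\in L^p(\gamma)$ have rank at least $j$, let $f\in\mathcal C^j$ with $\|f\|_{\mathcal C^j}<\infty$, and let $t_k\in[0,1]^d$. Put
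\[
F_{k,r}(t)=a_k(t)^{j-r}f^{(j-r)}(W_t)\,T^jG(\xi_k),\qquad I_r=\delta^r\Big(\sum_{k\in R}F_{k,r}(t_k)e_k^{\otimes r}\Big).
\]
Then $\sum_{k\in R}f(W_{t_k})G(\xi_k)=\sum_{r=0}^j\binom jrI_r$, and
\begin{equation}\label{eq:Ir}
\|I_r\|_p\le C\|f\|_{\mathcal C^j}\|G\|_p\,|R|^{1/2}A_n^{j-r}\Sigma_{n,r}.
\end{equation}
\end{lemma}

\begin{proof}
For $u=\sum_{k\in R}F_ke_k^{\otimes r}$ and $i\le r$ we have
\[
\|D^iu\|^2=\sum_{k,l\in R}\langle D^iF_k,D^iF_l\rangle\rho(k-l)^r.
\]
Minkowski's inequality in $L^{p/2}$ and (\ref{eq:meyer}) give (\ref{eq:div}). The expansion follows from (\ref{eq:shift}) and (\ref{eq:prod}), since $D^if(W_t)=f^{(i)}(W_t)\mathbf 1_{[0,t]}^{\otimes i}$. Finally $\|\mathbf 1_{[0,t]}\|_{\mathcal H}\le1$. So Leibniz' rule, (\ref{eq:shift}) and Lemma \ref{lem:cov}(a) give $\|F_{k,r}(t)\|_{r,p}\le CA_n^{j-r}\|f\|_{\mathcal C^j}\|G\|_p$, and (\ref{eq:Ir}) follows.
\end{proof}

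The next lemma is a conditional form of Gebelein's inequality.

\begin{lemma}\label{lem:geb}
Let $(\xi,\xi',U)$ be a centered Gaussian vector, where $\xi,\xi'$ are standard with covariance $\varrho$ and $U$ may be vector valued. Suppose that $\E[\xi|U]$ and $\E[\xi'|U]$ have $L^2$ norms at most $\theta$. If $G$ has rank at least $q$, then for every complex Borel function $\Phi$ with $|\Phi|\le1$,
\[
\big|\E[\Phi(U)G(\xi)G(\xi')]\big|\le(|\varrho|+2\theta^2)^q\,\|G\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau=(|\varrho|+2\theta^2)^{1/2}$. The case $\tau\ge1$ follows from the Cauchy--Schwarz inequality, and the case $\tau=0$ from independence. Let $0<\tau<1$.

The conditional covariance matrix of $(\xi,\xi')$ given $U$ has diagonal entries at least $1-\theta^2$. Its off-diagonal entry has modulus at most $|\varrho|+\theta^2$. So it dominates $(1-\tau^2)\mathrm{Id}$. Without changing the joint law, we may therefore write
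\[
(\xi,\xi')=\tau(N,N')+\sqrt{1-\tau^2}\,(N_1,N_2),
\]
where $N_1,N_2$ are independent standard normal variables, independent of $(N,N',U)$. The variables $N$ and $N'$ are then standard normal. By Mehler's formula,
\[
\E[G(\xi)G(\xi')\mid N,N',U]=G_\tau(N)G_\tau(N'),\qquad G_\tau=\sum_{j\ge q}\kappa_j\tau^jH_j .
\]
Since $\|G_\tau\|_2\le\tau^q\|G\|_2$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Recall the boxes $\Gamma_\eps$ of (\ref{eq:boxes}), and that $v_\eps=\prod_\nu\eps_\nu$ and $w_\eps=\prod_\nu\eps_\nu^{h_\nu}$.

\begin{lemma}\label{lem:rough}
There is a constant $C=C(d,h,q)$ such that, for all $\eps$, all $R\subset\Gamma_\eps$, all Borel $g$ and all $G$ of rank at least $q$,
\begin{multline*}
\|V^n(g,G;R)\|_2\le C\|G\|_2\,\min\big(\|g\|_\infty,\,w_\eps^{-1/2}\|g\|_{L^2}\big)\\
\times\Big(\frac{|R|}{v_\eps}\Big)^{1/2}\Big(c_nv_\eps^{1/4}+b_n\prod_\nu\eps_\nu^{1-qh_\nu^*}\Big).
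\end{multline*}
\end{lemma}

\begin{proof}
We may assume that $\|G\|_2=1$, that $R$ is not empty, and that $W$ is defined on $\R_+^d$. Put $m_\nu=n\eps_\nu\in(\frac12,n)$. By self-similarity, $\widehat W_x=w_\eps^{-1}W_{(\eps_1x_1,\dots,\eps_dx_d)}$ is again a sheet with indices $h$. For $k\in\Gamma_\eps$ put
\[
x_k=(k_\nu/m_\nu)_\nu\in[1,2)^d,\qquad U_k=\widehat W_{x_k}=w_\eps^{-1}W_{k/n}.
\]
Then $\xi_k$ is a multiple of a rectangular increment of $\widehat W$ inside $[1,4]^d$, and $\E[\xi_kU_l]=\prod_\nu a^{h_\nu}_{m_\nu}(k_\nu,l_\nu)$. Define
\[
E_{kl}=\sup_{|\Phi|\le1}\big|\E[\Phi(U_k,U_l)G(\xi_k)G(\xi_l)]\big|\le1 .
\]

\noindent\textbf{Reduction to $E_{kl}$.} We first show that
\begin{equation}\label{eq:red}
\|V^n(g,G;R)\|_2^2\le C\min\big(\|g\|_\infty^2,\,w_\eps^{-1}\|g\|_{L^2}^2\big)\sum_{k,l\in R}E_{kl}.
\end{equation}
The bound with $\|g\|_\infty$ follows by expanding the square.

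For the other bound, take $\chi\in\mathcal C_c^\infty(0,\infty)$ equal to $1$ on $[1,4]$. We have
\[
K^\alpha(s,t)=C_\alpha\int_\R\frac{(e^{is\lambda}-1)(e^{-it\lambda}-1)}{|\lambda|^{1+2\alpha}}\,d\lambda,\qquad
\chi(s)=\frac1{2\pi}\int_\R(e^{is\lambda}-1)\hat\chi(\lambda)\,d\lambda,
\]
and $\int|\hat\chi|^2|\lambda|^{1+2\alpha}d\lambda<\infty$. So $\chi$ lies in the reproducing kernel space of every $K^\alpha$, and $\chi^{\otimes d}$ lies in that of $\widehat W$. Thus there is $N$ in the first chaos with $\E[N\widehat W_x]=1$ for all $x\in[1,4]^d$.

Put $\eta=N/\E[N^2]$. This is a nondegenerate Gaussian variable whose variance depends only on $h$, and $\E[\eta(\widehat W_x-\eta)]=0$ on $[1,4]^d$. Constants cancel in rectangular increments, so $\eta$ is independent of $(U_k-\eta,\xi_k)_{k\in\Gamma_\eps}$. Let $F=g(w_\eps\,\cdot)$. Bounding the density of $\eta$ and using Plancherel's theorem, we get
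\begin{align*}
\|V^n(g,G;R)\|_2^2&\le C\,\E\int_\R\Big|\sum_{k\in R}F(y+U_k-\eta)G(\xi_k)\Big|^2dy\\
&=\frac C{2\pi}\int_\R|\hat F(\lambda)|^2\sum_{k,l\in R}\E\big[e^{i\lambda(U_k-U_l)}G(\xi_k)G(\xi_l)\big]\,d\lambda .
\end{align*}
Since $\|F\|_{L^2}^2=w_\eps^{-1}\|g\|_{L^2}^2$, (\ref{eq:red}) follows. The lemma is now a consequence of the estimate
\begin{equation}\label{eq:row}
n^d\sum_{l\in\Gamma_\eps}E_{kl}\le C\Big(c_n^2v_\eps^{-1/2}+b_n^2\prod_\nu\eps_\nu^{1-2qh_\nu^*}\Big),\qquad k\in\Gamma_\eps,
\end{equation}
which we prove next. Recall that $n^d\sum_l|\rho(k-l)|^q\le Cc_n^2$ by Lemma \ref{lem:cov}(b).

Suppose that $h_\nu=\frac12$ for some $\nu$. If $k_\nu>l_\nu$, then $\xi_k$ is independent of $(U_k,U_l,\xi_l)$, so $E_{kl}=0$. The case $k_\nu<l_\nu$ is symmetric. If $k_\nu=l_\nu$, then $(\xi_k,\xi_l)$ is independent of $(U_k,U_l)$, so $E_{kl}\le|\rho(k-l)|^q$. Thus (\ref{eq:row}) holds. From now on no $h_\nu$ equals $\frac12$.

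\medskip\noindent\textbf{The projections.} For $l\ne k$ in $\Gamma_\eps$ put
\[
S=\{\nu:l_\nu\ne k_\nu\},\quad z_\nu=\frac{|l_\nu-k_\nu|}{m_\nu}<1,\quad \mathsf d=\max_\nu z_\nu^{h_\nu},\quad A=\prod_\nu m_\nu^{-h_\nu^*}.
\]
Let $\theta_{kl}$ be the larger of the $L^2$ norms of $\E[\xi_k|U_k,U_l]$ and $\E[\xi_l|U_k,U_l]$. We claim that
\begin{equation}\label{eq:theta}
\theta_{kl}\le CA\,\mathsf d^{-1}\sum_{\nu\in S}z_\nu^{h_\nu-h_\nu^*}.
\end{equation}
For $s,t\in[1,2]$ we have $|s^\alpha-t^\alpha|\le\alpha|s-t|^\alpha$, and so
\[
1-\frac{K^\alpha(s,t)}{(st)^\alpha}=\frac{|s-t|^{2\alpha}-(s^\alpha-t^\alpha)^2}{2(st)^\alpha}\ge\frac{1-\alpha^2}8|s-t|^{2\alpha}.
\]
The correlation of $U_k$ and $U_l$ is a product of $d$ ratios $K^\alpha(s,t)/(st)^\alpha$, each in $[0,1]$. It is therefore at most $1-c\,\mathsf d^2$. As $\|U_l\|_2\ge1$, the variable $\Delta=U_l-\E[U_l|U_k]$ satisfies $\|\Delta\|_2\ge c\,\mathsf d$.

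Changing one coordinate at a time gives $\|U_l-U_k\|_2\le C\mathsf d$. Hence $\Delta=(U_l-U_k)-bU_k$ with $|b|\le C\mathsf d$. By Lemma \ref{lem:cov}(a) and telescoping,
\[
|\E[\xi_kU_k]|\le CA,\qquad|\E[\xi_k(U_l-U_k)]|\le CA\sum_{\nu\in S}z_\nu^{h_\nu-h_\nu^*}.
\]
The last sum is at least $\mathsf d$, so $|\E[\xi_k\Delta]|$ obeys the second bound too. Projecting $\xi_k$ on the orthogonal pair $(U_k,\Delta)$, and then exchanging $k$ and $l$, proves (\ref{eq:theta}).

\medskip\noindent\textbf{Summation.} By Lemma \ref{lem:geb}, $E_{kl}\le C(|\rho(k-l)|^q+\theta_{kl}^{2q})$ for $l\neq k$, while $E_{kk}\le1$. Fix $k$ and a nonempty $S$. Let $\Theta_S$ be the sum of $\theta_{kl}^{2q}$ over those $l\in\Gamma_\eps$ that differ from $k$ exactly in the coordinates of $S$. Write $u=l-k$ and $P=\sum_{\nu\in S}1/h_\nu$. We distinguish three cases.

\emph{Case 1: $P>2q$.} A maximum dominates any weighted geometric mean. With the weights $1/(Ph_\nu)$ this gives $\mathsf d\ge\prod_{\nu\in S}z_\nu^{1/P}$. The sum in (\ref{eq:theta}) is at most $d$, and $2q/P<1$. Therefore
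\[
\Theta_S\le CA^{2q}\prod_{\nu\in S}\ \sum_{1\le|u_\nu|<m_\nu}\Big(\frac{|u_\nu|}{m_\nu}\Big)^{-2q/P}\le C\prod_{\nu=1}^d m_\nu^{1-2qh_\nu^*}=Cn^{-d}b_n^2\prod_\nu\eps_\nu^{1-2qh_\nu^*},
\]
where we used $m_\nu>\frac12$ for $\nu\notin S$.

\emph{Case 2: $h_\nu>\frac1{2q}$ for all $\nu\in S$.} Since $\mathsf d\ge z_\nu^{h_\nu}$ and $z_\nu<1$,
\[
\theta_{kl}\le CA\sum_{\nu\in S}z_\nu^{-h_\nu^*}\le CA\prod_{\nu\in S}z_\nu^{-h_\nu^*}\le C\prod_{\nu\in S}|u_\nu|^{-h_\nu^*}.
\]
For $\alpha>\frac1{2q}$ we have $\sum_{i=1}^ni^{-2q\alpha^*}\le C\ell_\alpha(n)$. Hence $\Theta_S\le Cn^{-d}c_n^2$.

\emph{Case 3: neither of the above.} Then $S=\{\nu\}$ and $h_\nu=\frac1{2q}$. Since $d\ge2$, we can pick $\mu\ne\nu$. By (\ref{eq:theta}), $\theta_{kl}^{2q}\le C|u_\nu|^{-1}m_\mu^{-\vartheta}$ with $\vartheta=\min(\frac12,2qh_\mu^*)$. Hence
\[
\Theta_S\le C(1+\log n)\,n^{-\vartheta}\eps_\mu^{-\vartheta}\le Cv_\eps^{-1/2}.
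\]
As $c_n^2\ge n^d$ and $v_\eps\le1$, these bounds prove (\ref{eq:row}).
\end{proof}

The last lemma is a classical maximal inequality (see \cite{M}). We include the short proof.

\begin{lemma}\label{lem:max}
Let $p>2$ and let $\Gamma\subset\Lambda$ be a box. Let $S(R)=\sum_{k\in R}\zeta_k$, where the $\zeta_k$ are random variables. Suppose that $\|S(R)\|_p\le K(|R|/|\Gamma|)^{1/2}$ for all boxes $R\subset\Gamma$. Then, with $C=C(p,d)$:
\begin{itemize}
\item[(a)] $\big\|\max_R|S(R)|\big\|_p\le CK$, the maximum being over all boxes $R\subset\Gamma$;
\item[(b)] if $\Gamma=\Lambda$ and $\frac1n\le\eta\le1$, then
\[
\Big\|\sup_{|s-t|_\infty\le\eta}|S(\Lambda_s)-S(\Lambda_t)|\Big\|_p\le CK\eta^{\frac12-\frac1p}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Pad $\Gamma$ with zero variables so that its sides are powers of two, each less than twice the original length. For $i\in\mathbb N_0^d$, cutting side $\nu$ into $2^{i_\nu}$ equal parts gives $2^{|i|}$ dyadic boxes, where $|i|=\sum_\nu i_\nu$. The sum over each of them has $L^p$ norm at most $CK2^{-|i|/2}$. So the maximum of these sums has $L^p$ norm at most $CK2^{-|i|(1/2-1/p)}$. Every box is a disjoint union of dyadic boxes, with at most $2^d$ of them for each $i$. Summing over $i$ gives (a).

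(b) In each direction, cut $\Lambda$ into $O(1/\eta)$ consecutive slabs of width $\lceil n\eta\rceil$, the last one possibly thinner. If $|s-t|_\infty\le\eta$, then $S(\Lambda_s)-S(\Lambda_t)$ is a signed sum of at most $2d$ terms $S(R)$, each $R$ being a box inside one slab. By (a), the maximum within one slab has $L^p$ norm at most $CK\eta^{1/2}$. Taking the maximum over the slabs costs a factor $C\eta^{-1/p}$.
\end{proof}

\end{document}
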